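# Lower Bounds for Parallel Fair Division with Two Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two lower bounds for allocating $m$ indivisible goods in parallel. Both hold for two agents with the same additive valuation.

First, when values are written in binary, finding any allocation that is envy-free up to any good (EFX) is *P*-complete. This remains true if the envy may be as large as $c$ times the value of the least valuable good in the envied bundle, for every constant $1\le c<2$. For $c=2$, the two-agent problem is in *NC*.

Second, we give unconditional time bounds for envy-freeness up to $k$ goods. Even for $0/1$ values, a CREW PRAM with any number of processors needs time $\Omega(\log(m/k))$, or $\Omega(\log(m/k^2))$ if it is randomized. We match both bounds for two additive agents whose values fit in a machine word.

## 1 Introduction

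Most procedures for dividing indivisible goods hand out one good at a time. Garg and Psomas [GP23] asked when this can be avoided. They gave *NC* algorithms for envy-freeness up to one good (EF1) with two agents, three agents, or identical agents. They also showed that the stronger notion EFX can be verified in *NC*. Gowda, Hershkowitz, Huang and Kehne [GHHK26] extended the EF1 result to any constant number of agents, and reduced the depth for two agents to $O(\log m)$.

The hardness results in these papers concern the output of one procedure, Round-Robin. They do not prevent an algorithm from returning a different fair allocation. Our aim is to prove lower bounds that apply whichever fair allocation is returned. We ask whether the guarantee of these algorithms can be raised from EF1 to EFX, and whether their running time can be made sublogarithmic. Both improvements run into a barrier already for two identical agents.

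### 1.1 Our contribution

Say that an allocation is EFX$(c)$ if each agent's envy for a bundle is at most $c$ times her value for any good in that bundle. Thus EFX$(1)$ is EFX. Section 3 is a warm-up: for two additive agents, both EFX$(2)$ and very accurate multiplicative approximations of EFX are in *NC*.

Section 4 contains our main result. For two identical additive agents with values written in binary, **finding an EFX allocation is *P*-complete**. So is finding an EFX$(c)$ allocation, for every constant $1\le c<2$. The threshold $2$ is therefore exact unless $P=NC$. This answers the question of [GP23] of whether some fair division problem is *P*-complete. It also shows that finding a pure Nash equilibrium of the load balancing game on two identical machines is *P*-complete.

The difficulty is that EFX tolerates an error of one whole good, which is enough to break the natural encoding of a logic gate by numbers. We overcome this by making the allocation compute all low-degree products of gate values along with the gate values themselves.

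In Section 5 we turn to envy-freeness up to $k$ goods (EF$k$), and prove lower bounds that need no complexity assumption. They hold for $n\ge2$ identical agents with $0/1$ values. A uniformly random allocation is EF$k$ with high probability for $k=\tilde O(\sqrt{m/n})$ [GHHK26]. We show that a CREW algorithm with time $o(\log m)$ and constant success probability cannot improve this value of $k$ by more than a factor $m^{o(1)}$.

Section 6 gives matching algorithms. For two additive agents with word-size values and $1\le k\le m$, the optimal time for EF$k$ is as follows. Here $\log^+z=\max\{0,\log z\}$.

| | Deterministic | Success probability $2/3$ |
|---|---|---|
| CREW, any number of processors | $\Theta\big(1+\log\frac mk\big)$ | $\Theta\big(1+\log^+\frac m{k^2}\big)$ |
| CRCW, polynomially many processors | $\Theta\big(1+\frac{\log(m/k)}{\log\log m}\big)$ | $\Theta\big(1+\frac{\log^+(m/k^2)}{\log\log m}\big)$ |

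### 1.2 Related work

The closest works are [GP23] and [GHHK26]. The first proves that simulating Round-Robin is *CC*-hard, where $CC\subseteq P$ is the class defined by comparator circuits. The second proves that it is *CC*-complete, and finds other EF1 allocations in *NC* on the hard instances of [GP23]. The depth bounds of [GHHK26] are for the binary fork-join model, where starting $m$ threads already takes logarithmic depth. A PRAM has no such cost.

For EFX with two identical *submodular* agents, exponentially many queries are needed [PR20], and the problem is *PLS*-complete [GHH23]. For two identical additive agents, a deterministic algorithm needs $\Omega(m)$ value queries [OPS21]. That bound does not limit parallel time, since $m$ simultaneous queries reveal the valuation. We know of no earlier parallel hardness result for the additive case.

Encoding a circuit in the digits of large numbers is a classical idea. It underlies the *P*-completeness of list scheduling, due to Helmbold and Mayr [HM87], and of superincreasing knapsack, due to Karloff and Ruzzo [KR89]; see also [GHR95]. Those problems prescribe a greedy rule or an exact sum, whereas we must also exclude every inexact partition that EFX permits. Treating products as new variables is familiar from the Sherali–Adams hierarchy [SA90].

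Our time bounds combine restrictions with anticoncentration. This strategy appears in the sampling lower bounds of Viola [Vio12] and of Kane, Ostuni and Wu [KOW24]. Bene Watts, Kothari, Schaeffer and Tal [BKST19] also apply restrictions to a problem with many valid outputs.

## 2 Preliminaries

There are $n\ge2$ agents and a set $\mathcal M$ of $m$ goods. Agent $i$ has an additive valuation $v_i$ with nonnegative integer values. The agents are *identical* if they share one valuation $v$. An *allocation* $X=(X_1,\dots,X_n)$ is a partition of $\mathcal M$. Logarithms are to base $2$.

An allocation $X$ has one of the following properties if the stated condition holds for all agents $i,j$.

- **EF:** $v_i(X_i)\ge v_i(X_j)$.
- **EF$k$**, for an integer $k\ge1$: $v_i(X_i)\ge v_i(X_j\setminus S)$ for some set $S$ of at most $k$ goods.
- **EFX$(c)$:** $v_i(X_i)\ge v_i(X_j)-c\,v_i(g)$ for all $g\in X_j$. The case $c=1$ is **EFX**.
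- **$(1-\varepsilon)$-EFX:** $v_i(X_i)\ge(1-\varepsilon)\,v_i(X_j\setminus\{g\})$ for all $g\in X_j$.

For identical agents, an EFX allocation can be found in polynomial time by a standard greedy rule. Take the goods in non-increasing order of value, and give each to a currently poorest agent.

**Parallel computation.** An *NC* algorithm uses time polylogarithmic in the input size, and polynomially many processors. A search problem is *P-hard* if every language in $P$ has a log-space reduction to it such that the answer can be read, in log space, from any valid output. It is *P-complete* if it is also solvable in polynomial time. A *P*-hard problem has no *NC* algorithm unless $P=NC$.

Our time bounds concern two synchronous shared-memory models.

- The **CREW PRAM** allows concurrent reads but only exclusive writes. Our lower bounds permit any number of processors, any word size, and arbitrary local computation.
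- The **CRCW PRAM** also allows concurrent writes, resolved by priority. Here we always assume $\mathrm{poly}(m)$ processors and words of $O(\log m)$ bits.

An algorithm writes the owner of good $g$ in output cell $g$. A randomized algorithm with time $T$ is a distribution over deterministic algorithms with time at most $T$.

### 2.1 Useful tools

A *NOR circuit* has gates $1,\dots,s$. Gate $t$ has a set $I(t)\subseteq\{1,\dots,t-1\}$ of at most two inputs, and its value is
$$y_t=\prod_{u\in I(t)}(1-y_u).$$
A gate without inputs has value $1$.

A *$p$-restriction* treats Boolean variables independently. Each is left free with probability $p$, and is otherwise fixed to a uniformly random bit.

**Fact 1** (see [GHR95]). Deciding whether $y_s=1$ in a NOR circuit is *P*-complete under log-space reductions.

**Fact 2** ([Nis91], building on [CDR86]). A function $\{0,1\}^m\to\{0,1\}$ computed by a CREW PRAM in time $T\ge1$ has a decision tree of depth $2^{O(T)}$.

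**Fact 3** ([SV84]). A CRCW PRAM as above with time $T\le m$ can be simulated by an unbounded fan-in Boolean circuit of depth $O(T)$ and size $\mathrm{poly}(m)$. (The instruction set is immaterial, since any operation on $O(\log m)$ bits has a DNF of polynomial size.)

**Fact 4** (Switching lemma [Hås86, Bea94]). There is a constant $\gamma\ge1$ with the following property. After a $p$-restriction, a CNF or DNF of width at most $w$ has decision tree depth greater than $\ell$ with probability at most $(\gamma pw)^\ell$.

**Fact 5** ([Erd45]). An affine function of independent uniform bits with $r\ge1$ nonzero linear coefficients takes any given value with probability at most $1/\sqrt r$.

**Fact 6** ([Hoe63]). For at most $B$ independent uniform signs and $a>0$, the probability that some prefix sum is at least $a$ is at most $e^{-a^2/(2B)}$.

## 3 Relaxations of EFX for two additive agents

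We begin with two simple algorithms that mark the limits of our hardness result. In both, we cut the goods into two bundles using $v=v_1$, and let agent 2 choose. It suffices to check that agent 1 is satisfied with either bundle. We sort the goods by non-increasing $v$, and we assume $v(\mathcal M)>0$, since otherwise any cut works.

**Theorem 1.** *For two additive agents, finding an EFX$(2)$ allocation is in NC.*

*Proof.* Let $S$ be the shortest prefix with $v(S)\ge v(\mathcal M)/2$, and let $h$ be its last good. Then
$$0\le v(S)-v(\mathcal M\setminus S)<2v(h),$$
and $h$ is a least valuable good of $S$. Sorting and prefix sums are in *NC*. ∎

**Theorem 2.** *For two additive agents and $0<\varepsilon<1$, a $(1-\varepsilon)$-EFX allocation can be found in $O(\log(2/\varepsilon))$ phases, each in NC. If all values are at most $\Delta$, then $O(\log(2m\Delta))$ phases give an EFX allocation.*

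*Proof.* Scan the goods in order. Add a good to $S$ whenever it fits in the remaining room $r=v(\mathcal M)/2-v(S)$. A phase skips goods until one fits, and then takes consecutive goods for as long as they fit. Using prefix sums, a phase is in *NC*.

Suppose a phase stops at a good $g$ that does not fit. The new room is less than $v(g)$, and the phase took a good worth at least $v(g)$. So the room has at least halved.

After $\lceil\log(2/\varepsilon)\rceil$ phases, either $r\le\varepsilon v(\mathcal M)/4$ or the scan is over. In the first case,
$$(1-\varepsilon)\,v(\mathcal M\setminus S)\le v(S)\le v(\mathcal M\setminus S),$$
and we cut into $S$ and its complement.

In the second case, let $h$ be the last skipped good, and let $U\subseteq S$ be the set of goods after it. Since $h$ did not fit, $v(h)>r+v(U)$.

- If $2r\le v(h)$, the cut $(S,\mathcal M\setminus S)$ is EFX. The second bundle leads by $2r$, and $h$ is its least valuable good.
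- Otherwise, let $S'=(S\setminus U)\cup\{h\}$. Its value exceeds $v(\mathcal M)/2$ by $v(h)-v(U)-r$, which lies in $(0,v(h)/2)$. Its least valuable good is $h$, so the cut $(S',\mathcal M\setminus S')$ is EFX.

Finally, for $\varepsilon=1/(2m\Delta)$, integrality makes every $(1-\varepsilon)$-EFX allocation EFX. ∎

## 4 Finding an EFX allocation is *P*-complete

This section shows that, unless $P=NC$, the constant in Theorem 1 cannot be lowered and the dependence on $\Delta$ in Theorem 2 cannot be removed.

**Theorem 3.** *Fix $c$ with $1\le c<2$. For two identical additive agents with positive integer values written in binary, finding an EFX$(c)$ allocation is P-complete. It is P-hard even on instances that have an EF allocation and, up to swapping the bundles, no other EFX$(c)$ allocation.*

We first explain the idea. The goods come in scales. The placement of the larger goods leaves an imbalance between the bundles, and this imbalance should dictate where the next goods go. The imbalance is an affine function of the earlier decisions.

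The natural way to extract a nonlinear function is the identity
$$z_1+z_2=2z_1z_2+(z_1\oplus z_2),$$
which calls for goods worth $2$ and $1$. These are too close in value. If agent 1 is ahead by $1$, balance requires that she take the good worth $1$ and leave the good worth $2$. The opposite choice puts her ahead by $2$, and EFX permits this.

With a quadratic left-hand side, the goods can be further apart. For bits $z_1,z_2,z_3$,
$$(z_1+z_2+z_3-1)^2=4z_1z_2z_3+q\qquad\text{for some } q\in\{0,1\}.$$
To use this identity, we need the pairwise products of gate values to be among the earlier decisions. The same identity supplies them, because the product of a new gate with an old gate is a product of three old literals.

*Example.* Suppose gate 4 has inputs 1 and 2, so that $y_3y_4=y_3(1-y_1)(1-y_2)$. Then, for a bit $q$,
$$4y_3y_4+q=1-y_1-y_2+3y_3+2y_1y_2-2y_1y_3-2y_2y_3 .$$
The right-hand side is affine in the earlier gate values and their pairwise products.

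Products of up to $D$ gates give the ratio $2^D$, which lets $c$ approach $2$. We now give the construction for general $D$.

### 4.1 From a circuit to a triangular system

Fix an integer $D\ge2$ so large that, with
$$R=2^D,\qquad \lambda=R-1,\qquad K=4^{D+1},$$
we have
$$2(1-1/\lambda)>c. \tag{1}$$
For EFX itself, $D=2$ suffices.

Given a NOR circuit, list the nonempty sets of at most $D$ gates as $A_1,\dots,A_L$, in non-decreasing order of their largest element. Then $L=O(s^D)$. Let
$$p_e=\prod_{t\in A_e}y_t .$$

**Lemma 1.** *One can compute in log space integers $\tau_e$ (for $1\le e\le L$) and $\kappa_{e,f}$ (for $1\le f<e\le L$), all of absolute value at most $K$, such that for some bits $q_1,\dots,q_L$,*
$$R\,p_e+q_e+\sum_{f<e}\kappa_{e,f}\,p_f=\tau_e\qquad\text{for all } e. \tag{2}$$

*Proof.* Consider the polynomial
$$Q(z_1,\dots,z_{D+1})=2^D\prod_{i=1}^{D+1}z_i+\frac12\Big(1-\prod_{i=1}^{D+1}(2z_i-1)\Big).$$
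Its coefficients are integers. The two terms of degree $D+1$ cancel, so $Q$ has degree at most $D$. On Boolean inputs, the second summand is $0$ or $1$.

Fix $e$, and let $t=\max A_e$. By the definition of gate $t$,
$$p_e=\prod_{u\in A_e\setminus\{t\}}y_u\;\prod_{u\in I(t)}(1-y_u).$$
This product has at most $D+1$ factors. Pad it with factors equal to $1$ to obtain exactly $D+1$ factors $\ell_1,\dots,\ell_{D+1}$. At the true gate values,
$$Q(\ell_1,\dots,\ell_{D+1})=R\,p_e+q_e$$
for a bit $q_e$.

Now expand $Q(\ell_1,\dots,\ell_{D+1})$ formally in $y_1,\dots,y_{t-1}$, and reduce it using $y_u^2=y_u$. Every nonconstant monomial involves at most $D$ gates, all smaller than $t$. It is therefore $p_f$ for some $f<e$. Let $\tau_e$ be the constant term, and let $-\kappa_{e,f}$ be the coefficient of $p_f$. This gives (2).

The absolute values of the coefficients sum to at most $2$ in each $\ell_i$, and to at most $3$ in each $2\ell_i-1$. In the expansion they therefore sum to at most
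$$2^D\cdot2^{D+1}+\tfrac12(1+3^{D+1})\le K.$$
Each expansion has constant size and depends only on $A_e$ and $I(t)$, so it is computable in log space. ∎

The reduction computes only the coefficients in (2). It does not compute the bits $p_e$ and $q_e$.

### 4.2 From the system to an allocation problem

Let $W_e=(2KR)^{L-e}$. For each $e$, create two *circuit goods* $a_e$ and $b_e$, with
$$v(a_e)=R\,W_e+\sum_{f>e}\kappa_{f,e}W_f,\qquad v(b_e)=W_e .$$
Let $G$ be the set of circuit goods, ordered as $a_1,b_1,a_2,b_2,\dots,a_L,b_L$.

**Lemma 2.** *Every circuit good $h$ has positive value, and the circuit goods after $h$ have total value at most $v(h)/\lambda$.*

*Proof.* Summing a geometric series gives
$$K\sum_{f>e}W_f\le\frac{K\,W_e}{2KR-1}\le\frac{W_e}{R}. \tag{3}$$
Hence $|v(a_e)-RW_e|\le W_e/R$. In particular, all values are positive, and
$$v(a_f)+v(b_f)\le(R+2)W_f\le KW_f\qquad\text{for every } f.$$

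By (3), the goods after $b_e$ are worth at most $W_e/R\le v(b_e)/\lambda$. The goods after $a_e$ are then worth at most $(1+1/R)W_e$, and
$$\lambda\,(1+1/R)\,W_e=(R-1/R)\,W_e\le v(a_e).\qquad∎$$

Define
$$\tau=\sum_e\tau_eW_e,\qquad S^*=\{a_e:p_e=1\}\cup\{b_e:q_e=1\}.$$
Multiplying (2) by $W_e$ and summing over $e$ gives $v(S^*)=\tau$. Let $V=v(G)$, so that $0\le\tau\le V$, and let $H=\lambda V$.

We complete the instance with two *anchor goods* $g_1,g_2$, whose values are
$$v(g_1)=H-\tau,\qquad v(g_2)=H-(V-\tau).$$
Both values are positive. The *intended partition* consists of the bundles $\{g_1\}\cup S^*$ and $\{g_2\}\cup(G\setminus S^*)$. Each is worth exactly $H$, so this partition is EF.

**Lemma 3.** *The bundles of every EFX$(c)$ allocation form the intended partition.*

*Proof.* Suppose one agent holds both anchors. Her bundle is worth at least $2H-V$, and the other bundle is worth at most $V$. By (1), the other agent's envy is at least
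$$2H-2V=2(1-1/\lambda)H>cH\ge c\,v(g_1).$$
This violates EFX$(c)$.

So the bundles are $\{g_1\}\cup S$ and $\{g_2\}\cup(G\setminus S)$ for some $S\subseteq G$. The value of the first minus the value of the second is $2(v(S)-v(S^*))$. Suppose $S\ne S^*$, and let $h$ be the first circuit good on which these sets differ.

If $h\in S\setminus S^*$, Lemma 2 gives
$$v(S)-v(S^*)\ge(1-1/\lambda)\,v(h).$$
If $h\in S^*\setminus S$, it gives the same bound on $v(S^*)-v(S)$. In either case, the bundle containing $h$ leads by at least
$$2(1-1/\lambda)\,v(h)>c\,v(h).$$
This again violates EFX$(c)$. ∎

*Proof of Theorem 3.* The greedy rule of Section 2 finds an EFX allocation in polynomial time, and every EFX allocation is EFX$(c)$.

Our instance has $2L+2$ goods, whose values have $O(L)$ bits. It is computable in log space, by Lemma 1 and because each $W_e$ is a power of two and iterated addition is in log space.

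Let $e$ be the index with $A_e=\{s\}$. By Lemma 3, in any EFX$(c)$ allocation, the goods $a_e$ and $g_1$ share a bundle if and only if $y_s=1$. Fact 1 completes the proof. ∎

The construction applies to several related problems. An agent's *minimum EFX share* is the least value she receives in any allocation in which her own EFX conditions hold [CGR+23]. In the *load balancing game*, each job chooses a machine and pays that machine's total load.

**Corollary 1.** *For numbers written in binary, finding each of the following is P-complete:*

1. *an EFX allocation for $n$ identical additive agents, for every fixed $n\ge2$;*
2. *an allocation giving each of two identical additive agents at least her minimum EFX share;*
3. *a pure Nash equilibrium of the load balancing game on two identical machines.*

*Proof.* The greedy rule solves all three problems. For hardness, take the instance above with $c=1$. Its total value is $2H$.

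For the first problem, add $n-2$ goods worth $2H+1$ each. Some agent receives none of them, so EFX forces each new good to be alone in its bundle. The remaining two agents hold an EFX allocation of the original goods.

For the second, suppose an agent receives less than $H$ and her EFX conditions hold. The other agent has no envy, so the allocation is EFX, contradicting Lemma 3. The minimum EFX share is therefore $H$. An allocation giving both agents this value is EF, and so is the intended partition.

For the third, treat the goods as jobs. Job $g$ gains by moving from machine $j$ to machine $i$ exactly when $v(X_i)+v(g)<v(X_j)$. So the equilibria are the EFX allocations. ∎

## 5 Time lower bounds for EF1 and EF$k$

In this section, $n$ identical agents value good $g$ at $x_g\in\{0,1\}$. An agent's *load* is the value of her bundle. An allocation is EF$k$ exactly when every two loads differ by at most $k$.

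**Theorem 4.** *Let $n\ge2$ and $m\ge4$, and consider an algorithm for these instances with time $T\ge1$. Put $\beta=2$ for a CREW PRAM and $\beta=\log m$ for a CRCW PRAM. There is a constant $C$ such that the following hold.*

1. *For uniformly random $x\in\{0,1\}^m$, the output is EF$k$ with probability at most*
$$\beta^{CT}\Big(\frac{nk^2}{m}\Big)^{1/3},$$
*even if the algorithm is randomized.*
2. *If the algorithm is deterministic and its output is always EF$k$, then $k\ge m/(n\beta^{CT})$.*

*For CREW, $C$ is absolute. For CRCW, it depends only on the bounds on the number of processors and the word size.*

The plan is to fix most of the values so that the loads become affine functions of the rest. Changing one value from $0$ to $1$ adds one unit of total load, and a single unit cannot be shared equally. So every remaining value affects the difference between some two loads, and these effects add up.

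We first treat a simpler model. A *depth-$d$ rule on $N$ bits*, where $d\ge1$ and $1\le N\le m$, is an allocation rule of the following kind. The values of $N$ goods are Boolean variables, and the other values are fixed. For each good, a decision tree of depth at most $d$ computes both its value and its owner. We may assume that no variable repeats on a path.

Apply a $p$-restriction to the variables. Call a tree node *reachable* if the path to it agrees with all fixed variables. Call a free variable *spoiled* if it is queried at a reachable node that has a proper ancestor querying a free variable. The other free variables *survive*.

**Lemma 4.** *Let $p\le1/d$. The expected number of spoiled variables is at most $3mp^2d^2$.*

*Moreover, suppose $r$ variables survive, and fix the spoiled variables arbitrarily. Then some two agents have a load difference that is an affine function of the survivors, with integer coefficients, and with at least $2r/n$ nonzero linear coefficients.*

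*Proof.* Fix a query node at depth $h\ge1$ and one of its $h$ proper ancestors. The probability that both query free variables and that the node is reachable is
$$p^2\Big(\frac{1+p}{2}\Big)^{h-1}.$$
A tree has at most $2^h$ nodes at depth $h$. Since $(1+p)^d\le3$, the expected number of variables spoiled by one tree is at most
$$\sum_{h=1}^{d-1}2h\,p^2(1+p)^{h-1}\le3p^2d^2 .$$
Summing over the $m$ trees proves the first claim.

In each tree, at most one reachable node queries a free variable without having such an ancestor. So once the spoiled variables are fixed, the output of each tree depends on at most one survivor. Every function of one bit is affine. The vector of loads is the sum of the contributions of the goods, and therefore has the form
$$a_0+\sum_{u\text{ survives}}x_u\,a_u,\qquad a_0,a_u\in\mathbb Z^n .$$

The loads sum to $\sum_gx_g$, so for each survivor $u$ the coordinates of $a_u$ sum to $1$. They are integers and $n\ge2$, so they are not all equal.

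A nonconstant vector has different entries on at least $n-1$ of the $\binom n2$ pairs of coordinates, which is a fraction $2/n$ of the pairs. Averaging over pairs proves the second claim. ∎

**Lemma 5.** *On a uniformly random input, a depth-$d$ rule on $N$ bits is EF$k$ with probability at most*
$$19\Big(\frac{nk^2d^2m}{N^2}\Big)^{1/3}.$$
*If it is EF$k$ on every input, then $k\ge N^2/(12nmd^2)$.*

*Proof.* Let $\varepsilon=(nk^2d^2m/N^2)^{1/3}$. For the first claim we may assume $\varepsilon<1$. Put
$$p=\frac{\varepsilon N}{md^2}\le\frac1d,\qquad \mu=pN=\frac{nk^2}{\varepsilon^2}.$$

Sample the input in three steps. Draw a $p$-restriction, then uniform values for the spoiled variables, and then uniform values for the survivors. The first step determines which variables are spoiled, so the resulting input is uniform.

By Chebyshev's inequality, fewer than $\mu/2$ variables are free with probability at most $4/\mu\le2\varepsilon$. By Lemma 4, the expected number of spoiled variables is at most $3\varepsilon\mu$. So by Markov's inequality, more than $\mu/4$ variables are spoiled with probability at most $12\varepsilon$.

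If neither event occurs, at least $\mu/4$ variables survive. After the second step, Lemma 4 gives a load difference with at least $\mu/(2n)=k^2/(2\varepsilon^2)$ nonzero linear coefficients. EF$k$ requires this difference to take one of $2k+1\le3k$ values. By Fact 5, that has probability at most $3\sqrt2\,\varepsilon\le5\varepsilon$. The three probabilities sum to at most $19\varepsilon$.

For the second claim, take $p=N/(6md^2)$. The expected number of survivors is at least
$$pN-3mp^2d^2=\frac{N^2}{12md^2}.$$
Choose a restriction whose number of survivors $r$ is at least this large, and fix the spoiled variables. The load difference from Lemma 4 has at least $2r/n$ nonzero integer coefficients, so its maximum and minimum differ by at least $2r/n$. Both lie in $[-k,k]$, and hence $k\ge r/n$. ∎

*Proof of Theorem 4.* By averaging over the random choices, it suffices to treat deterministic algorithms. We read any invalid owner as agent 1, which can only help the algorithm.

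*CREW.* Fix a good $g$. For each agent, the indicator that she owns $g$ is computable in time $T+O(1)$. By Fact 2, it has a decision tree of depth at most $d_0=2^{O(T)}$. So for each input we can fix a *certificate*: at most $d_0$ of its bits that together force the owner of $g$.

A standard argument turns these certificates into one tree for the owner. While the answers so far leave the owner undetermined, choose two inputs that are consistent with them and have different owners. Query all variables in both certificates.

One of these two inputs has a different owner from the true input. Its certificate must conflict with the true input's certificate on some variable. That variable was not queried in an earlier round, because both inputs agree with all earlier answers. Each round thus reveals a new variable of the true certificate, so there are at most $d_0$ rounds.

After also querying $x_g$, we have a depth-$d$ rule on $m$ bits with $d=2d_0^2+1=2^{O(T)}$. Lemma 5 gives both claims.

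*CRCW.* We may assume $n\le m$ and $T\le\log m$, since otherwise both claims are trivial. Fact 3 gives a circuit for the output bits, of size $S=\mathrm{poly}(m)$ and depth $h=O(T)$. Let $w=\lceil\log(Sm)\rceil$, and apply $h$ successive restrictions, each with parameter $1/(2\gamma w)$.

If the inputs of an AND or OR gate have trees of depth at most $w$, then the gate is a CNF or DNF of width at most $w$. By Fact 4, after the next restriction it has a tree of depth at most $w$, except with probability $2^{-w}$. Negations do not change the depth of a tree. By induction on the levels and a union bound, all gates end with trees of depth at most $w$, except with probability $1/m$.

Together, the restrictions form a $p$-restriction with $p=(2\gamma w)^{-h}\ge(\log m)^{-O(T)}$. At least $pm/2$ variables remain free, except with probability $4/(pm)$.

Each output cell has $O(\log m)$ bits. So, outside these two exceptional events, the restricted algorithm is a depth-$d$ rule on $N\ge pm/2$ bits, with $d=O(\log^2m)$. By Lemma 5, the overall success probability is at most
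$$\frac1m+\frac4{pm}+19\Big(\frac{4nk^2d^2}{p^2m}\Big)^{1/3}\le(\log m)^{O(T)}\Big(\frac{nk^2}m\Big)^{1/3}.$$

For the second claim, if $pm\le8$ then $m\le(\log m)^{O(T)}$, and the claim follows from $k\ge1$. Otherwise, some restriction avoids both exceptional events. Lemma 5 then gives $k\ge p^2m/(48nd^2)$. ∎

**Corollary 2.** *Suppose an algorithm finds an EF$k$ allocation with constant positive probability on all instances with $n\ge2$ identical agents and $0/1$ values. If its time is $o(\log m)$ on a CREW PRAM, or $o(\log m/\log\log m)$ on a CRCW PRAM, then $k\ge\sqrt{m/n}\cdot m^{-o(1)}$.*

## 6 Matching algorithms

We now show that Theorem 4 gives the right time for two agents. Throughout this section, values fit in a machine word.

The algorithms split the goods into blocks and solve each block separately. For an allocation $Y$ of a block, define agent $i$'s *envy* as $v_i(Y_{3-i})-v_i(Y_i)$, which may be negative. Allocations with the property in the next lemma also arise from the tree game of [GHHK26, Lemma 2.2]. We use a construction based on prefix sums, which is fast in both models.

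**Lemma 6.** *Given two additive agents' prefix sums over a block, one can find in constant time two EF1 allocations of the block such that each agent's two envies sum to at most zero.*

*Proof.* Let $t_i\ge1$ be the first position at which agent $i$'s prefix sum reaches half of her value for the block. It is found by comparing adjacent prefix sums with that half. If $t_1<t_2$, giving the first $t_1$ goods to agent 1 and the rest to agent 2 is EF. We use this allocation twice. The case $t_2<t_1$ is symmetric.

Otherwise, let $g$ be the good at position $t_1=t_2$. Let $U$ and $U'$ be the sets of goods before and after it. Then $|v_i(U)-v_i(U')|\le v_i(g)$ for both agents.

Suppose $U$ and $U'$ can be assigned so that each agent gets one she weakly prefers. Do so, and let the two allocations differ only in who gets $g$. Both are EF1, and $g$ cancels in the sum of each agent's envies.

If this is impossible, both agents strictly prefer the same set, say $U$. Use the two assignments of the bundles $U$ and $U'\cup\{g\}$. The holder of $U'\cup\{g\}$ has no envy, and the holder of $U$ has none once $g$ is removed. Swapping the bundles negates each envy. ∎

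**Theorem 5.** *For two additive agents with word-size values and $1\le k\le m$, the optimal times for finding an EF$k$ allocation are those in the table of Section 1.1. The CREW algorithms use $O(m)$ processors.*

*Proof.* The lower bounds follow from Theorem 4 with $n=2$.

For the upper bounds, split the goods into $B$ blocks of size at most $b=\lceil m/B\rceil$, and apply Lemma 6 to each block. On a CREW PRAM, the prefix sums take time $O(1+\log b)$ with $O(m)$ processors. On a CRCW PRAM, $\log m$ words can be added in constant time with polynomially many processors (see [Vol99]). There the prefix sums take time $O(1+\log b/\log\log m)$.

The deterministic algorithm takes $B=k$ and uses either allocation in each block. A union of $k$ EF1 allocations is EF$k$.

The randomized algorithm takes $B=\min\{m,\lceil k^2/4\rceil\}$. In each block, it chooses one of the two allocations by an independent fair coin.

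Fix an agent, and ignore the blocks in which neither choice gives her positive envy. In every other block $t$, the *bad* choice gives her envy $e_t>0$, and the *good* choice gives her envy at most $-e_t$. Order these blocks by non-increasing $e_t$. Record $+1$ for a bad choice and $-1$ for a good one.

Suppose all prefix sums of this sequence are at most $k$. Then, for each $j\ge1$, the $(k+j)$-th bad block, if it exists, comes after the $j$-th good block. These two blocks together contribute envy at most zero. In each of the first $k$ bad blocks, removing one good eliminates the envy. So the agent's EF$k$ condition holds.

Since $B\le(k+1)^2/4$, Fact 6 bounds her failure probability by $e^{-2}$. Both agents are satisfied with probability at least $1-2e^{-2}>2/3$. ∎

For deterministic CREW algorithms and identical agents, the answer does not depend on the number of agents.

**Theorem 6.** *For $n$ identical additive agents with word-size values and $2\le n<m/(2k)$, the optimal deterministic CREW time for EF$k$ is $\Theta(\log(m/k))$. The lower bound holds for $0/1$ values.*

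*Proof.* Split the goods into $k$ blocks of nearly equal size, and sort each block in time $O(\log(m/k))$ [Col88]. Dealing out a sorted block cyclically is EF1 [GP23], so the union is EF$k$.

For the lower bound, the proof of Theorem 4 turns a time-$T$ algorithm into a depth-$d$ rule on $m$ bits, with $d=2^{O(T)}$. On the all-ones input, some agent receives at least $2k+1$ goods. The trees of $2k+1$ of these goods query at most $(2k+1)d$ variables. Set all other variables to zero.

That agent's load is still at least $2k+1$, so every load is at least $k+1$. Thus $n(k+1)\le(2k+1)d$, and so $n\le2d$. Lemma 5 now gives
$$m/k\le12nd^2\le24d^3=2^{O(T)}.\qquad∎$$

## 7 Conclusion

Two identical agents already limit both the fairness and the speed of parallel allocation. With values written in binary, EFX is *P*-complete, and the two-agent problem stays hard until the permitted envy is doubled. EF1 takes logarithmic time on a CREW PRAM even with $0/1$ values.

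Our reduction uses large numbers. By Theorem 2, this is unavoidable for two agents unless $P=NC$. Is finding an EFX allocation *P*-hard with polynomially bounded additive values when the number of agents is part of the input? For which $c$ is EFX$(c)$ in *NC* with three or more identical agents? What is the optimal randomized time for EF$k$ when $n$ grows with $m$?
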